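\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Aug}{\mathsf{Aug}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\Grow}{\textup{\textsc{Grow}}}

\title{Weighted Matroid Intersection under Common Independence Oracle}
\author{Claude}
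\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical algorithms for weighted matroid intersection query the two matroids separately. B\'erczi, Kir\'aly, Yamaguchi, and Yokoi showed that the sum of the two rank functions is enough, and Oki recently proved the same for their minimum. Both oracles are strictly stronger than the common independence oracle, which only tells whether a set is independent in both matroids.

We give a deterministic strongly polynomial-time algorithm for weighted matroid intersection that uses only the common independence oracle, with no assumption on the matroids. This answers a question of B\'erczi et al. The oracle cannot be weakened further, as every oracle under which the weighted problem is tractable can simulate it.

\bigskip
\noindent\textbf{Keywords:} Weighted matroid intersection, Common independence oracle, Exchangeability graph, Strongly polynomial algorithm
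\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted matroid intersection asks for a heaviest set that is independent in each of two matroids. It includes weighted bipartite matching and optimal branchings, and efficient algorithms for it go back to Edmonds~\cite{edmonds70,edmonds79}, Lawler~\cite{lawler}, and Frank~\cite{frank}. These algorithms build an exchangeability graph in which the direction of an arc records which matroid permits an exchange. They therefore use more information than the family of feasible solutions provides.

B\'erczi, Kir\'aly, Yamaguchi, and Yokoi~\cite{bkyy} asked how much of this information is needed. Their main theorem gives a strongly polynomial-time algorithm under the \emph{rank sum oracle}, which returns $r_1(Z)+r_2(Z)$ for a set $Z$. They also studied the \emph{common independence oracle}, which only tests feasibility. They solved the weighted problem when this oracle is accompanied by the maximum of the two ranks. With common independence queries alone, they solved the weighted problem when one matroid is an elementary split matroid, and the unweighted problem when one is a partition matroid with unit capacities. They asked whether the general problem is tractable in this model~\cite[Question~6.2]{bkyy}.

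Later work concentrated on the \emph{minimum rank oracle}, which returns $\min\{r_1(Z),r_2(Z)\}$ and under which B\'ar\'asz~\cite{barasz} had solved the unweighted problem. B\'ar\'asz, B\'erczi, Kir\'aly, Oki, Yamaguchi, and Yokoi~\cite{minrank} and Mizutani~\cite{mizutani} solved special cases of the weighted problem. Oki~\cite{oki} recently settled it in general, through an extended formulation of the tangent cones of the common base polytope. His construction asks for the minimum ranks of dependent sets, about which the common independence oracle says nothing more than that they are dependent.

\paragraph{Our results}
We show that no rank information is needed.

\begin{theorem}\label{thm:main}
Given two matroids on a common ground set by their common independence oracle, and rational weights on the elements, one can find a maximum-weight common independent set of every possible cardinality in deterministic strongly polynomial time.
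\end{theorem}

One rank sum or minimum rank query answers a common independence query, whereas none of the rank sum, minimum rank, and maximum rank oracles can be simulated by common independence queries~\cite[Section~3]{bkyy}. Theorem~\ref{thm:main} thus strengthens all four tractability theorems of~\cite{bkyy}, as well as that of~\cite{oki}. The improvement concerns the oracle; our polynomial has a much higher degree than theirs. The theorem also determines exactly which oracles make the problem tractable.

\begin{corollary}\label{cor:iff}
Weighted matroid intersection is solvable in polynomial time under an oracle $\mathcal{O}$ if and only if the common independence oracle can be simulated in polynomial time using $\mathcal{O}$.
\end{corollary}

The main obstacle is that the oracle does not determine the exchangeability graph, even as an undirected graph. Let the ground set be $\{a,b,y,x,x'\}$. Let the circuits of the first matroid be $\{x',y\}$, $\{x,y,a\}$, $\{x,x',a\}$, and those of the second be $\{x,y\}$, $\{x',y,b\}$, $\{x,x',b\}$. The exchangeability graph of $\{a,y,b\}$ is
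\[
a\to x\leftrightarrow y\leftrightarrow x'\to b .
\]
The family of common independent sets is symmetric in $x$ and $x'$, so no query reveals which of them is adjacent to $a$. A similar ambiguity appears in the ``evil pairs'' of~\cite{minrank}, where finding a graph consistent with local minimum rank queries is shown to be NP-hard.

We avoid resolving this ambiguity by treating $\{x,y,x'\}$ as a single node, in loose analogy with Edmonds' blossoms~\cite{edmonds65}. Once all such pieces of the optimal augmenting path are available as nodes, we can certify enough adjacencies, and enough relations between their directions, that \emph{every} orientation obeying the relations can reproduce the next larger piece. That piece is then found by linear programming. If the chosen orientation produces a false exchange, we learn a new relation and try again.

The use of linear programs over a cone of exchanges, solved by Tardos' algorithm~\cite{tardos} with perturbed weights, also appears in~\cite{oki}. Our use of Hall's theorem to compare an estimated graph with the true one is modeled on~\cite[Lemma~4.8]{minrank}.

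\paragraph{Organization}
Section~\ref{sec:prelim} recalls the standard facts that we use. Section~\ref{sec:unweighted} shows how to decide whether an augmenting path exists. Section~\ref{sec:learning} uses this test to extract signed adjacencies from an unknown bipartite digraph. Section~\ref{sec:weighted} presents the weighted algorithm, and Section~\ref{sec:conclusion} lists two open questions.

\section{Preliminaries}\label{sec:prelim}

Let $\bM_1=(E,\cI_1)$ and $\bM_2=(E,\cI_2)$ be matroids on $E=\{e_1,\dots,e_n\}$, and let $\cI=\cI_1\cap\cI_2$. The \textbf{common independence oracle} tests membership in $\cI$. It also provides the common independence oracle of the minors obtained by deleting a set from both matroids, or by contracting a member of $\cI$ in both. We write $Z+e$ for $Z\cup\{e\}$, $Z-e$ for $Z\setminus\{e\}$, and $\chi_Z$ for the incidence vector of $Z$, with $\chi_e=\chi_{\{e\}}$.

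Walks, paths, and cycles are directed. A path has distinct vertices and may consist of one vertex, and a cycle may have two vertices. We identify paths and cycles with their vertex sets when convenient. The subpath of $P$ from $u$ to $v$ is $P[u,v]$, and $u\to v$ means that $(u,v)$ is an arc.

For $I\in\cI$, the \textbf{exchangeability graph} $D[I]$ has vertex set $E$ and arc set $A_1[I]\cup A_2[I]$, where
\begin{align*}
A_1[I]&=\{\,(y,x)\mid y\in I,\ x\notin I,\ I+x-y\in\cI_1\,\},\\
A_2[I]&=\{\,(x,y)\mid y\in I,\ x\notin I,\ I+x-y\in\cI_2\,\}.
\end{align*}
Put $S_I=\{x\notin I\mid I+x\in\cI_1\}$ and $T_I=\{x\notin I\mid I+x\in\cI_2\}$. Note that every element of $I$ has an arc to every element of $S_I$ and an arc from every element of $T_I$. For a weight function $w$, the set $I$ is \textbf{$w$-maximal} if it has maximum weight among the members of $\cI$ of its size. The \textbf{cost} of an element $e$ is $c(e)=w(e)$ if $e\in I$, and $c(e)=-w(e)$ otherwise.

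The following facts can be found in~\cite[Chapters~39 and~41]{schrijver}. The two halves of (a) are due to Brualdi~\cite{brualdi} and Krogdahl~\cite{krogdahl}.

\begin{lemma}\label{lem:standard}
Let $I\in\cI$.
\begin{enumerate}
\item[\rm(a)] Let $|J|=|I|$. If $J\in\cI_i$, then $A_i[I]$ contains a perfect matching on $I\triangle J$. If $A_i[I]$ contains exactly one such matching, then $J\in\cI_i$.
\item[\rm(b)] $I$ has maximum cardinality in $\cI$ if and only if $D[I]$ has no $S_I$--$T_I$ path.
\item[\rm(c)] If $I$ is $w$-maximal, then $D[I]$ has no cycle of negative cost. If, moreover, $P$ has the fewest vertices among the cheapest $S_I$--$T_I$ paths, then $I\triangle P$ is a $w$-maximal member of $\cI$.
\end{enumerate}
\end{lemma}

We will apply (b) to subsets of $I$. For $\pi\subseteq I$, an element $x\notin I$ is a \textbf{$\pi$-source} if $(I\setminus\pi)+x\in\cI_1$, and a \textbf{$\pi$-sink} if $(I\setminus\pi)+x\in\cI_2$. Since $I+x$ includes at most one circuit of each matroid, for $\pi\neq\emptyset$ these conditions say that $D[I]$ has an arc from $\pi$ to $x$ and from $x$ to $\pi$, respectively. A \textbf{$\pi$-path} is a path in $D[I]-\pi$ from a $\pi$-source to a $\pi$-sink. A set $W\subseteq E\setminus\pi$ is \textbf{$\pi$-augmenting} if $(I\setminus\pi)\triangle W$ is a member of $\cI$ of size $|I\setminus\pi|+1$. Minimality of sets always refers to inclusion.

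\begin{lemma}\label{lem:pi}
A set $W\subseteq E\setminus\pi$ includes a $\pi$-augmenting set if and only if it includes a $\pi$-path. Hence the minimal $\pi$-augmenting sets are exactly the minimal vertex sets of $\pi$-paths.
\end{lemma}

\begin{proof}
Contract $I\setminus(\pi\cup W)$ in both matroids and restrict them to $W$. Then $W$ includes a $\pi$-augmenting set if and only if $I\cap W$ is not a maximum common independent set of these minors. The sources and sinks for $I\cap W$ are the $\pi$-sources and $\pi$-sinks in $W$. Its exchangeability graph agrees with the subgraph of $D[I]$ induced by $W$, except for arcs that enter sources or leave sinks. Such arcs do not affect the existence of a source--sink path, so Lemma~\ref{lem:standard}(b) applies.
\end{proof}

\section{Deciding the Existence of an Augmenting Path}\label{sec:unweighted}

This section provides the subroutine through which the weighted algorithm explores $D[I]$.

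\begin{lemma}\label{lem:augment}
Given $I\in\cI$, one can decide in polynomial time under the common independence oracle whether $I$ has maximum cardinality.
\end{lemma}

\subsection{Recognizing Minimal Augmenting Sets}

The first step propagates relative orientations along a cycle. It is reminiscent of the forcing relation for transitive orientations~\cite{gallai}.

\begin{lemma}\label{lem:unique}
Given $J\in\cI$, one can decide in polynomial time under the common independence oracle whether $\cI$ has another member of size $|J|$.
\end{lemma}

\begin{proof}
A shortest cycle of $D[J]$ induces no arcs besides its own. By Lemma~\ref{lem:standard}(a), another member therefore exists if and only if $D[J]$ has a cycle. Cycles with two vertices are found by testing the sets $J+e-f$, so suppose that there are none.

Let $H$ be the digraph whose vertices are the triples $(f,e,g)$ with $e\notin J$, distinct $f,g\in J$, and $J+e-f-g\in\cI$. In such a triple, $e$ has an arc from $\{f,g\}$ and an arc to $\{f,g\}$. So the triple is either \emph{forward}, $f\to e\to g$, or \emph{backward}, $g\to e\to f$, and not both. There is an arc of $H$ from $(f,e,g)$ to $(g,e',h)$ if $e\ne e'$ and the set $J'=J\setminus\{f,h\}$ satisfies
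\begin{equation}\label{eq:H}
J'+e\notin\cI,\qquad J'+e'\notin\cI,\qquad J'+e+e'-g\in\cI .
\end{equation}
Here $f=h$ is allowed. We show that $D[J]$ has a cycle if and only if $H$ has one.

Suppose that an arc of $H$ leads from a forward triple to a backward one. Then $J'+e$ and $J'+e'$ belong to $\cI_1$, so $J'$ spans $e$ and $e'$ in $\bM_2$. This contradicts the independence of the larger set $J'+e+e'-g$. Symmetrically, no arc leads from a backward triple to a forward one. A cycle of $H$ thus gives a nontrivial closed walk in $D[J]$.

Conversely, let $f,e,g,e',h$ be consecutive vertices on a shortest cycle of $D[J]$, with $f\in J$. Then $e$ is not an $\{f,h\}$-sink and $e'$ is not an $\{f,h\}$-source, so $ege'$ is a minimal $\{f,h\}$-path. By Lemma~\ref{lem:pi}, \eqref{eq:H} holds. Hence the triples along this cycle form a cycle of $H$.
\end{proof}

A $\pi$-augmenting set $W$ is minimal if and only if $W\setminus I$ is the only common independent set of its size in the minors from the proof of Lemma~\ref{lem:pi}. We can therefore recognize minimal $\pi$-augmenting sets in polynomial time.

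\subsection{Assembling an Augmenting Path}

Let $\omega(W)=\sum_{e_t\in W}2^t$, and call a set \textbf{lighter} than another if its $\omega$-value is smaller. Algorithm~\ref{alg:unweighted} keeps two tables of subsets of $E$. The first has an entry $\Aug[\pi,x,x']$ for all $\pi\subseteq I$ with $|\pi|\le2$ and all $x,x'\notin I$. The second has an entry $\Str[u,v]$ for all $u,v\in E$. To \textbf{offer} $W$ to an entry means to store $W$ there, unless the entry holds a lighter set. Each pass over the entries uses their values at the start of that pass.

\begin{algo}[\textsc{IsMaximum}]\label{alg:unweighted}
Set $\Str[u,u]=\{u\}$ for all $u\in E$, and leave the other entries undefined. Perform $n$ rounds of the following steps.
\begin{enumerate}
\item For every union $W$ of at most three entries, and every $\pi$ with $|\pi|\le 2$ for which $W$ is a minimal $\pi$-augmenting set, offer $W$ to $\Aug[\pi,x,x']$ for all $x,x'\in W\setminus I$.
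\item For every entry $W$ of the form $\Aug[\{y\},x,x']$, offer $W+y$ to $\Str[u,v]$ for all $u,v\in W+y$.
\item Repeat $n$ times: for every two intersecting entries of $\Str$, offer their union to $\Str[u,v]$ for all $u,v$ in that union.
\end{enumerate}
Report that $I$ is maximum if and only if no entry $\Aug[\emptyset,x,x']$ is defined.
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:augment}]
The algorithm runs in polynomial time, and its answer is correct if $I$ is maximum. Suppose that $I$ is not maximum, and let $P=x_1y_1\cdots y_{\ell-1}x_\ell$ be a lightest $\emptyset$-path. Then $x_1$ is its only $\emptyset$-source, and $x_\ell$ is its only $\emptyset$-sink. It has no \emph{shortcut}, that is, no arc from a vertex to a later vertex other than the next one. Moreover, each $P[u,v]$ is the lightest set that includes a $u$--$v$ path.

Every entry $\Str[u,v]$ induces a strongly connected subgraph of $D[I]$ containing $u$ and $v$. Indeed, the sets offered in Step~2 are cycles by Lemma~\ref{lem:pi}. Thus, once $P[u,v]$ is offered to $\Str[u,v]$, it stays there.

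Call $P[x_i,x_j]$ \textbf{$\pi$-tight} if $x_i$ is its only $\pi$-source and $x_j$ is its only $\pi$-sink. Such a subpath avoids $\pi$, and it is a minimal $\pi$-augmenting set because it has no shortcut. A minimal $\pi$-path contains only one $\pi$-source and one $\pi$-sink, so every set offered to $\Aug[\pi,x_i,x_j]$ is an $x_i$--$x_j$ path. Thus, once $P[x_i,x_j]$ is offered to this entry, it stays there as well. Since $P$ is $\emptyset$-tight, the following claim completes the proof.

\begin{claim}
If $P[x_i,x_j]$ is $\pi$-tight and $|\pi|\le2$, then it is offered to $\Aug[\pi,x_i,x_j]$ by round $j-i+1$.
\end{claim}

We use induction on $j-i$. If $i=j$, the set is an initial entry. Let $i<j$, and choose $\pi'\subseteq\pi$ with $|\pi'|\le1$ such that $x_i$ is a $\pi'$-source. Each index $t$ with $i\le t<j$ is of one of two kinds.
\begin{itemize}
\item If $y_t$ has no arc to any of $x_{i+1},\dots,x_t$, then $P[x_i,x_t]$ is $(\pi'+y_t)$-tight.
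\item Otherwise, let $u\le t$ be the largest index with $y_t\to x_u$. Then $u>i$, and $P[x_u,x_t]$ is $\{y_t\}$-tight. By induction, $P[x_u,y_t]$ is an entry of $\Str$ after Step~2 of round $j-i$.
\end{itemize}
The index $i$ is of the first kind; let $p$ be the largest such index. After Step~2 of round $j-i$, the subpath $P[x_i,x_p]$ is an entry, and each arc $(x_t,y_t)$ with $p<t<j$ lies on a subpath of $P[x_i,x_j]$ stored in $\Str$. Symmetrically, there is $q$ with $i\le q<j$ such that $P[x_{q+1},x_j]$ is an entry, and each arc $(y_t,x_{t+1})$ with $i\le t<q$ lies on a subpath of $P[x_i,x_j]$ stored in $\Str$.

If $q\le p$, let $L=\{y_p\}$. If $p<q$, then every arc of $P[y_p,y_q]$ lies on one of these stored subpaths. Take one for each arc, in the order of the arcs. Consecutive ones intersect and every partial union is a subpath of $P$, so Step~3 of round $j-i$ stores their union $L$. In both cases,
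\[
P[x_i,x_j]=P[x_i,x_p]\cup L\cup P[x_{q+1},x_j]
\]
is a union of three entries, and it is offered in the next round.
\end{proof}

\section{Signed Adjacencies in an Unknown Digraph}\label{sec:learning}

In this section, $G$ is an arbitrary bipartite digraph with known vertex classes $N$ and $Y$ and unknown arcs. The members of $N$ are called \textbf{nodes}. For nonempty $\pi\subseteq Y$, a node is a \textbf{$\pi$-source} if it has an arc from $\pi$, and a \textbf{$\pi$-sink} if it has an arc to $\pi$. A node \textbf{touches} a subset of $Y$ if it has an arc from or to that subset. A set $U\subseteq N$ is \textbf{$\pi$-connecting} if $G[U\cup Y]$ has a path from a $\pi$-source to a $\pi$-sink. We assume a \textbf{connection oracle} that decides this property, and ``polynomial'' refers to $|N|+|Y|$.

Reversing all arcs of $G$ does not change the oracle. Consequently, whatever we prove about one of our procedures for $G$ also holds for the reverse of $G$, with the same output. This is what we mean by symmetry in this section.

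We use two simple observations. First, if $W$ is a minimal $\pi$-connecting set, then a shortest source--sink path in $G[W\cup Y]$ visits all of $W$. Its first node is the only $\pi$-source in $W$, and its last node is the only $\pi$-sink. Second, call $F\subseteq N$ \textbf{rooted at $\pi$} if all its nodes are reachable from $\pi$ in $G[F\cup Y]$. Then
\begin{equation}\label{eq:rooted}
\text{a set rooted at $\pi$ is $\pi$-connecting if and only if it contains a $\pi$-sink.}
\end{equation}
A set rooted at $\pi$ is also rooted at every superset of $\pi$.

\subsection{Regular Paths and Signings}

\begin{definition}[Blossoms and Regular Paths]\label{def:regular}
Let $q_1y_1q_2\cdots y_{m-1}q_m$ be a path in $G$ with $q_1,\dots,q_m\in N$. For $i\le j$, the \textbf{segment} $[i,j]$ is its subpath from $q_i$ to $q_j$. It is \textbf{proper} if $[i,j]\neq[1,m]$. We write
\begin{itemize}
\item $i\triangleright j$ if, for each $t$ with $i\le t<j$, there is an arc from $y_t$ to one of $q_i,\dots,q_t$;
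\item $i\triangleleft j$ if, for each $t$ with $i\le t<j$, there is an arc from one of $q_{t+1},\dots,q_j$ to $y_t$.
\end{itemize}
The segment is a \textbf{blossom} if both relations hold; in particular, $[i,i]$ is a blossom. The path is \textbf{regular} if it satisfies the following conditions.
\begin{enumerate}
\item[(R1)] If $1<i<j$ and $i\triangleright j$, then $y_{i-1}\not\to q_j$. If $i<j<m$ and $i\triangleleft j$, then $q_i\not\to y_j$.
\item[(R2)] No proper segment $[i,j]$ with $i<j$ is a blossom.
\end{enumerate}
\end{definition}

Reversing both $G$ and the path interchanges the two relations and preserves regularity.

A pair $(q,y)\in N\times Y$ is \textbf{two-way} if both arcs between $q$ and $y$ exist, that is, if $\{q\}$ is $\{y\}$-connecting. It is \textbf{one-way} if exactly one of them exists. The \textbf{sign} $\sigma(q,y)$ of a one-way pair is $+1$ if $y\to q$, and $-1$ if $q\to y$. Let $\cA$ be a set of one-way pairs and let $\tau\colon\cA\to\{\pm1\}$. The digraph $G_\tau$ on $N\cup Y$ has both arcs of every two-way pair, and one arc for each pair in $\cA$, directed according to $\tau$.

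We prove two lemmas. The first guarantees that $G_\tau$ has enough arcs, and the second allows us to check its cycles against $G$.

\begin{lemma}\label{lem:signs}
One can compute in polynomial time a set $\cA$ of one-way pairs and a system $\cE$ of equations of the form $\tau(\alpha)=-\tau(\beta)$, with $\alpha,\beta\in\cA$, such that the following hold.
\begin{enumerate}
\item[\rm(a)] The true signs $\sigma$ satisfy $\cE$.
\item[\rm(b)] Let $\tau$ be any solution of $\cE$, and let $[i,j]$ be a proper segment of a regular path of $G$. If $q_i$ is a $\pi$-source and $q_j$ is a $\pi$-sink in $G$, then $\{q_i,\dots,q_j\}$ contains a $\pi$-source and a $\pi$-sink of $G_\tau$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:check}
Given a set $\cA$ of one-way pairs, a map $\tau\colon\cA\to\{\pm1\}$, and a cycle $C$ of $G_\tau$, one can in polynomial time either
\begin{enumerate}
\item[\rm(i)] confirm that $G$ has two perfect matchings on the vertex set of $C$, one directed from $Y$ to $N$ and one from $N$ to $Y$; or
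\item[\rm(ii)] find $\alpha,\beta\in\cA$ with $\sigma(\alpha)=\sigma(\beta)$ and $\tau(\alpha)\ne\tau(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:check}]
Write $C=y_0q_1y_1\cdots q_ry_0$, with indices modulo $r$. For $s<t\le s+r$, the \emph{interval} $(s,t)$ has nodes $q_{s+1},\dots,q_t$ and ends $y_s,y_t$. Its sources and sinks are the $\{y_s,y_t\}$-sources and $\{y_s,y_t\}$-sinks of $G$ among its nodes. We test whether the node set of each interval is $\{y_s,y_t\}$-connecting. An interval that passes has a source and a sink.

Suppose that all intervals pass. A nonempty set $S\subseteq C\cap Y$ cuts $C$ into $|S|$ intervals with disjoint node sets. So in $G$ it has at least $|S|$ out-neighbors and at least $|S|$ in-neighbors on $C$. Hall's theorem gives (i).

Otherwise, take a shortest interval $(s,t)$ that fails, with node set $U$ and $\pi=\{y_s,y_t\}$. We claim that it has no source or no sink. Suppose that it has both; then so does each of its subintervals. Color a vertex in the sequence $q_{s+1},y_{s+1},\dots,y_{t-1},q_t$ red if it is reachable from $\pi$ in $G[U\cup Y]$, and blue otherwise. No red node has an arc to $\pi$ or to a blue vertex. No blue node has an arc from $\pi$ or from a red vertex. As the sequence has more nodes than elements of $Y$, some maximal monochromatic run begins and ends with a node. This run forms a subinterval each of whose ends lies in $\pi$ or has the other color. It has no sink if it is red, and no source if it is blue, a contradiction.

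By the claim, neither $\alpha=(q_{s+1},y_s)$ nor $\beta=(q_t,y_t)$ is two-way. Both therefore lie in $\cA$, and the claim gives $\sigma(\alpha)=\sigma(\beta)$. Since $C$ is a cycle of $G_\tau$, we have $\tau(\alpha)=+1$ and $\tau(\beta)=-1$. This is (ii).
\end{proof}

The rest of this section proves Lemma~\ref{lem:signs}.

\subsection{Key Segments}

Consider a regular path as in Definition~\ref{def:regular}. An element $d\in Y$ is \textbf{free} for $[i,j]$ if it has no arc to any of $q_{i+1},\dots,q_j$ and no arc from any of $q_i,\dots,q_{j-1}$. It is then free for every subsegment, and no $q_u$ with $i<u<j$ touches it. A \textbf{key segment} is a quadruple $(a,i,j,b)$ such that $a,b\in Y$ are free for $[i,j]$, $a\to q_i$, and $q_j\to b$. We allow $a=b$ and $i=j$. The length of the key segment is $j-i$.

\begin{lemma}\label{lem:dichotomy}
Let $(a,i,j,b)$ be a key segment and let $i<u<j$. Then at least one of the following holds.
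\begin{enumerate}
\item[\rm(A)] There is a key segment $(y_{u-1},u,v,y')$ with $v<j$ such that $y'=y_{u-1}$ or $y'\not\to q_u$.
\item[\rm(B)] We have $u\triangleright j$, and $(y_{u-1},u,j,b)$ is a key segment.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\le j$ be the largest index with $u\triangleright t$. Put $d=y_t$ if $t<j$, and $d=b$ if $t=j$. In both cases $q_t\to d$, and $d$ has no arc to any of $q_u,\dots,q_t$. Since $u\triangleright t'$ for all $u\le t'\le t$, (R1) shows that $y_{u-1}$ has no arc to any of $q_{u+1},\dots,q_t$. Let $q_v$ be the first $\{y_{u-1},d\}$-sink among $q_u,\dots,q_t$. Then $y_{u-1}$ and $d$ are free for $[u,v]$. If $v=j$, we obtain (B). Otherwise (A) holds, with $y'=d$ if $q_v\to d$ and with $y'=y_{u-1}$ if not.
\end{proof}

We will not find the key segments themselves, but we will find substitutes with the same end nodes. These are kept in a list $\cW$ of triples $(y,W,y')$, where $W$ is a minimal $\{y,y'\}$-connecting set. The list contains $(y',W,y)$ whenever it contains $(y,W,y')$, so it records no directions.

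We say that $\cW$ \textbf{serves} a key segment $(a,i,j,b)$ if, for every set $\Pi$ of at most three elements free for $[i,j]$, it contains a triple $(a,W,b)$ such that
\begin{equation}\label{eq:serve}
q_i,q_j\in W,\quad\text{and no other node of $W$ touches $\Pi\cup\{a,b\}$.}
\end{equation}
The following procedure uses the current list to collect nodes that are not $\Pi$-sinks.

\begin{algo}[$\Grow(F_0,\Pi)$]\label{alg:grow}
If $F_0$ is $\Pi$-connecting, return $\emptyset$. Otherwise set $F=F_0$. As long as some $(y,W,y')\in\cW$ with $W\not\subseteq F$ satisfies both conditions below, replace $F$ by $F\cup W$. Then return $F$.
\begin{enumerate}
\item[(G1)] $F$ is $(\Pi+y)$-connecting, and $F\cup W$ is not $\Pi$-connecting.
\item[(G2)] Either $y'=y$, or $F\cup W$ is $(\Pi+y')$-connecting while $W$ is not.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:sound}
If $F_0$ is rooted at $\Pi_0\subseteq\Pi$, then $\Grow(F_0,\Pi)$ is rooted at $\Pi_0$ and contains no $\Pi$-sink.
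\end{lemma}

\begin{proof}
The set $F$ is never $\Pi$-connecting. By~\eqref{eq:rooted}, it suffices to show that it stays rooted at $\Pi_0$. Consider a step that adds $W$. As $F$ has no $\Pi$-sink, (G1) shows that some node of $F$ has an arc to $y$. If the unique $\{y,y'\}$-source of $W$ has an arc from $y$, we are done.

Otherwise $y'\ne y$ and $W$ is rooted at $\{y'\}$. By (G2) and~\eqref{eq:rooted}, $W$ has no $(\Pi+y')$-sink, while $F\cup W$ has one. So some node of $F$ has an arc to $y'$, and $F\cup W$ is again rooted at $\Pi_0$.
\end{proof}

\begin{lemma}\label{lem:reach}
Let $(a,i,j,b)$ be a key segment, and suppose that $\cW$ serves all shorter key segments of the path. Let $i\le s\le u<j$, and suppose that {\rm(A)} holds for each of $s+1,\dots,u$. Let $\Pi$ consist of at most three elements free for $[s,j]$. If $F_0$ contains $q_s$, is rooted at $\Pi$, and has no $\Pi$-sink, then $\Grow(F_0,\Pi)$ contains $q_s,\dots,q_u$.
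\end{lemma}

\begin{proof}
The output $F$ includes $F_0$. By Lemma~\ref{lem:sound}, it is rooted at $\Pi$ and has no $\Pi$-sink. Assume that $q_{t-1}\in F$, where $s<t\le u$. Put $y=y_{t-1}$, and let $(y,t,v,y')$ be the key segment given by (A). Since $s<t\le v<j$, none of $q_t,\dots,q_v$ touches $\Pi$. Hence $\cW$ contains a triple $(y,W,y')$ such that $q_t,q_v\in W$, no node of $W$ touches $\Pi$, and only $q_t$ and $q_v$ touch $\{y,y'\}$ in $W$.

Condition (G1) holds because $q_{t-1}\to y$ and $F\cup W$ has no $\Pi$-sink. Suppose that $y'\ne y$. Then $y'\not\to q_t$ by (A), and $y'$ is free for $[t,v]$, so $W$ has no $(\Pi+y')$-source. On the other hand, $q_{t-1}\to y\to q_t$ shows that $F\cup W$ is rooted at $\Pi$, and this set contains the $(\Pi+y')$-sink $q_v$. So (G2) holds too. Since the procedure has stopped, $q_t\in W\subseteq F$.
\end{proof}

We now construct the list. For $\lambda=(a,q,q',b)\in Y\times N\times N\times Y$ and $d\in Y$, put $\bar\lambda=(b,q',q,a)$ and
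\[
Z(\lambda,d)=\Grow(\{q\},\{a,d\})\ \cup\bigcup_{(y,W,b)\in\cW:\ q'\in W}\Grow(W-q',\{y,b,d\}).
\]
Suppose that $a\to q$ and $q'\to b$. In each set $W$ above, $q'$ is the unique $\{y,b\}$-sink, so $W-q'$ is rooted at $\{y,b\}$. By Lemma~\ref{lem:sound}, $Z(\lambda,d)$ has no $\{d\}$-sink. By symmetry, $Z(\bar\lambda,d)$ has no $\{d\}$-source. Thus
\begin{equation}\label{eq:Z}
\text{if $a\to q$ and $q'\to b$, then no node of $Z(\lambda,d)\cap Z(\bar\lambda,d)$ touches $\{d\}$.}
\end{equation}

\begin{algo}[\textsc{BuildList}]\label{alg:list}
Start with $\cW=\emptyset$ and perform $|N|$ rounds. In each round, for every $\lambda=(a,q,q',b)$ and every $\Pi\subseteq Y$ with $|\Pi|\le3$, use the list from the previous round to compute
\[
U=\{q,q'\}\ \cup\bigcap_{d\in\Pi\cup\{a,b\}}\bigl(Z(\lambda,d)\cap Z(\bar\lambda,d)\bigr).
\]
If $U$ is $\{a,b\}$-connecting, find a minimal $\{a,b\}$-connecting subset $W$ by deleting nodes one at a time, and add $(a,W,b)$ and $(b,W,a)$ to the list.
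\end{algo}

A round adds $O(|N|^2|Y|^5)$ triples, so the algorithm runs in polynomial time.

\begin{lemma}\label{lem:list}
After round $j-i+1$, the list serves the key segment $(a,i,j,b)$. In particular, the final list serves every key segment of every regular path.
\end{lemma}

\begin{proof}
We use induction on $j-i$, for $G$ and its reverse together. Let $\lambda=(a,q_i,q_j,b)$, let $d$ be free for $[i,j]$, and let $i<u<j$. We first show that $q_u\in Z(\lambda,d)$ in round $j-i+1$.

If (A) holds for all of $i+1,\dots,u$, apply Lemma~\ref{lem:reach} with $s=i$ to $\Grow(\{q_i\},\{a,d\})$. Otherwise, let $s$ be the largest of these indices for which (A) fails. By Lemma~\ref{lem:dichotomy}, $(y_{s-1},s,j,b)$ is a key segment, and it is shorter than $(a,i,j,b)$. So the list contains a triple $(y_{s-1},W,b)$ such that $q_s,q_j\in W$ and no other node of $W$ touches $\Pi'=\{y_{s-1},b,d\}$. The elements of $\Pi'$ are free for $[s,j]$. Hence $W-q_j$ contains $q_s$, is rooted at $\Pi'$, and has no $\Pi'$-sink. Lemma~\ref{lem:reach} gives $q_u\in\Grow(W-q_j,\Pi')\subseteq Z(\lambda,d)$.

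By symmetry, $q_u\in Z(\bar\lambda,d)$ as well. Now let $\Pi$ consist of at most three elements free for $[i,j]$. The set $U$ computed for $\lambda$ and $\Pi$ contains $q_i,\dots,q_j$, so it is $\{a,b\}$-connecting. By~\eqref{eq:Z}, no node of $U$ other than $q_i$ and $q_j$ touches $\Pi\cup\{a,b\}$. Thus $q_i$ is the only $\{a,b\}$-source in $U$, and $q_j$ is the only $\{a,b\}$-sink. The chosen subset $W$ must contain both, so it satisfies~\eqref{eq:serve}.
\end{proof}

\subsection{Deriving the Equations}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $\cW$ be the output of Algorithm~\ref{alg:list}, and start with empty $\cA$ and $\cE$. To \textbf{link} two pairs $\alpha$ and $\beta$ means to add both to $\cA$ and to add $\tau(\alpha)=-\tau(\beta)$ to $\cE$. Apply the following rules until nothing changes, which takes polynomial time.
\begin{enumerate}
\item[(L1)] If $\{q\}$ is $\{a,b\}$-connecting, but neither $\{a\}$-connecting nor $\{b\}$-connecting, link $(q,a)$ and $(q,b)$.
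\item[(L2)] If $(q,a),(q',b)\in\cA$ with $q\ne q'$, and some $(a,W,b)\in\cW$ has $q,q'\in W$, link $(q,a)$ and $(q',b)$.
\item[(L3)] Let $(q,a)\in\cA$, $b\in Y$, and $F=\Grow(\{q\},\{a,b\})$. Suppose that $F+q'$ is $\{a,b\}$-connecting while $\{q'\}$ is not. If $a=b$, or if $F+q'$ is not $\{a\}$-connecting, link $(q,a)$ and $(q',b)$.
\end{enumerate}

For (a), we check inductively that linked pairs are one-way and have opposite signs. This is immediate for (L1). In (L2), both $q$ and $q'$ touch $\{a,b\}$. So one of them is the unique source of $W$ and the other is its unique sink, which gives opposite signs. In (L3), we may assume $a\to q$ by symmetry. By Lemma~\ref{lem:sound}, $F$ is rooted at $\{a\}$ and has no $\{a,b\}$-sink. Hence $q'$ is an $\{a,b\}$-sink. It is not an $\{a,b\}$-source, because $\{q'\}$ is not connecting. It is therefore reachable from a node of $F$ in $G[(F+q')\cup Y]$, and $F+q'$ is rooted at $\{a\}$. If $a\ne b$, then~\eqref{eq:rooted} gives $q'\not\to a$. In either case $q'\to b$ and $b\not\to q'$, as required.

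For (b), call a key segment $(a,i,j,b)$ \textbf{normal} if $a=b$, or if $b\not\to q_i$ and $q_j\not\to a$.

\begin{claim}\label{cl:linked}
Let $(a,i,j,b)$ be a normal key segment with $[i,j]$ proper. Then $(q_i,a)$ and $(q_j,b)$ are linked, unless $i=j$ and $a=b$.
\end{claim}

\begin{proof}
We use induction on $j-i$. If $i=j$ and $a\ne b$, then (L1) applies. Let $i<j$.

Suppose that $i\triangleright j$ fails. Then some $y_t$ with $i\le t<j$ has no arc to any of $q_i,\dots,q_t$; in particular, $y_t\ne a$. Let $q_v$ be the first of these nodes with an arc to $y_t$. Since $v<j$, we have $q_v\not\to a$. So $(a,i,v,y_t)$ is a shorter normal key segment, and $(q_i,a)\in\cA$ by induction. Symmetrically, $(q_j,b)\in\cA$ if $i\triangleleft j$ fails. If both relations fail, then (L2) applies by Lemma~\ref{lem:list}.

By (R2) and symmetry, it remains to treat the case in which $i\triangleright j$ fails and $i\triangleleft j$ holds. For $i<u<j$ we have $u\triangleleft j$, so $u\triangleright j$ fails by (R2). Thus (A) holds for all these $u$. By Lemmas~\ref{lem:reach} and~\ref{lem:list}, the set $F=\Grow(\{q_i\},\{a,b\})$ contains $q_i,\dots,q_{j-1}$. Hence $F+q_j$ is $\{a,b\}$-connecting. The set $\{q_j\}$ is not, as $a$ and $b$ are free for $[i,j]$. If $a\ne b$, then $F+q_j$ has no $\{a\}$-sink, by Lemma~\ref{lem:sound} and normality. So (L3) applies.
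\end{proof}

Let $[i,j]$ and $\pi$ be as in (b). Pass to a shortest subsegment that begins with a $\pi$-source and ends with a $\pi$-sink, and call it $[i,j]$ again. Now every element of $\pi$ is free for $[i,j]$. Choose $a,b\in\pi$ with $a\to q_i$ and $q_j\to b$, taking $a=b$ if possible. Then $(a,i,j,b)$ is a normal key segment. If $i=j$ and $a=b$, the pair $(q_i,a)$ is two-way, and both its arcs are in $G_\tau$. Otherwise, Claim~\ref{cl:linked} shows that $\tau$ gives opposite signs to $(q_i,a)$ and $(q_j,b)$. One of these pairs then yields a $\pi$-source of $G_\tau$, and the other yields a $\pi$-sink.
\end{proof}

\section{Weighted Matroid Intersection}\label{sec:weighted}

Throughout this section, we assume that distinct subsets of $E$ have distinct weights. This is arranged in the proof of Theorem~\ref{thm:main}. Fix a $w$-maximal set $I\in\cI$, and put $X=E\setminus I$ and $D=D[I]$. Since $c(W)=w(I)-w(I\triangle W)$, distinct sets also have distinct costs. In particular, every cycle of $D$ has positive cost.

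If $I$ is not maximum, let $P$ be a cheapest $S_I$--$T_I$ path. Its vertex set is unique, so $I\triangle P$ is $w$-maximal by Lemma~\ref{lem:standard}(c). We regard $D$ as a digraph of the kind studied in Section~\ref{sec:learning}, with $N=X$ and $Y=I$; this defines the blossoms of $P$. Every element of $I$ has an arc to the first vertex of $P$ and an arc from its last vertex. Hence \emph{$P$ is itself a blossom}. Our algorithm finds the vertex sets of all blossoms of $P$, from the smaller to the larger.

\subsection{Critical Sets}

For $i=1,2$, let $\cK_i\subseteq\RR^E$ be the cone generated by the vectors $\chi_u+\chi_v$ with $(u,v)\in A_i[I]$. Put $\cK=\cK_1\cap\cK_2$. For $z\in\RR^E$, write $c(z)=\sum_{e\in E}c(e)z(e)$.

\begin{lemma}\label{lem:flow}
Every nonzero vector in $\cK$ has positive cost. Moreover, suppose that $x,x'\in X$ and
\begin{equation}\label{eq:flow}
z-\chi_x\in\cK_1,\qquad z-\chi_{x'}\in\cK_2 .
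\end{equation}
Then the support of $z$ includes an $x$--$x'$ path of $D$. If $R=P[x,x']$ is a subpath of $P$, then $c(z)\ge c(R)$, with equality only for $z=\chi_R$.
\end{lemma}

\begin{proof}
Regard the coefficients in the two conic combinations as flow values on the arcs of $D$. For $z\in\cK$, both the inflow and the outflow at each vertex $e$ equal $z(e)$. So $z$ is a nonnegative combination of incidence vectors of cycles, which proves the first statement.

Under~\eqref{eq:flow}, the inflow and outflow vectors are $z-\chi_x$ and $z-\chi_{x'}$. By flow decomposition, $z$ is a convex combination of incidence vectors of $x$--$x'$ paths plus a nonnegative combination of incidence vectors of cycles. Since all cycles have positive cost, a subpath $R$ of $P$ is a cheapest path between its ends. No other vertex set has the same cost, and the lemma follows.
\end{proof}

A set $Q\subseteq E$ is \textbf{critical} if $Q\cap X\ne\emptyset$ and $\chi_{Q-x}\in\cK$ for all $x\in Q\cap X$. Every singleton in $X$ is critical. Lemma~\ref{lem:flow} with $z=\chi_Q$ shows that any two elements of $Q\cap X$ can reach each other within $Q$.

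Let $\cQ$ be a family of critical sets, which may overlap. Define a bipartite digraph $G=G(\cQ)$ with $N=\cQ$ and $Y=I$ as follows. It has the arc $(y,Q)$ if $D$ has an arc from $y$ to $Q\cap X$, and the arc $(Q,y)$ if $D$ has an arc from $Q\cap X$ to $y$. We allow $y\in Q$.

\begin{lemma}\label{lem:oracle}
The connection oracle of $G(\cQ)$ can be implemented with the common independence oracle in time polynomial in $n+|\cQ|$.
\end{lemma}

\begin{proof}
For $U\subseteq\cQ$, put $X_U=\bigcup_{Q\in U}(Q\cap X)$. By mutual reachability within critical sets, $U$ is $\pi$-connecting if and only if the subgraph of $D$ induced by $X_U\cup I$ has a walk from a $\pi$-source to a $\pi$-sink. A shortest such walk is a path avoiding $\pi$. By Lemma~\ref{lem:pi}, one exists if and only if $I\setminus\pi$ is not a maximum common independent set of the restrictions to $(I\setminus\pi)\cup X_U$. Lemma~\ref{lem:augment} decides this.
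\end{proof}

For $x\in Q\cap X$, we have $\chi_y+\chi_Q=(\chi_y+\chi_x)+\chi_{Q-x}$. Consequently, the arcs of $G$ satisfy
\begin{equation}\label{eq:lift}
y\to Q\ \Longrightarrow\ \chi_y+\chi_Q\in\cK_1,
\qquad
Q\to y\ \Longrightarrow\ \chi_y+\chi_Q\in\cK_2 .
\end{equation}
For a set $C$ of vertices of $G$, define
\[
\widehat C=\sum_{Q\in C\cap\cQ}\chi_Q+\sum_{y\in C\cap I}\chi_y\in\RR^E .
\]
By~\eqref{eq:lift}, we have $\widehat C\in\cK$ whenever $G$ has perfect matchings on $C$ in both directions. This applies in particular to the cycles of $G$. Likewise, if $C$ is a $Q$--$Q'$ path of $G$, then $z=\widehat C$ satisfies~\eqref{eq:flow} for all $x\in Q\cap X$ and $x'\in Q'\cap X$.

\subsection{Representing the Next Blossom}

Let $\cA$ and $\cE$ be given by Lemma~\ref{lem:signs} for $G=G(\cQ)$. For a solution $\tau$ of $\cE$, let $\cK_\tau$ be the cone generated by the vectors $\widehat C$ for the cycles $C$ of $G_\tau$, together with the vectors $\chi_{Q-x}$ for $Q\in\cQ$ and $x\in Q\cap X$. This cone need not include $\cK$ or be included in it. Nevertheless, it always contains the vectors that we need.

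\begin{lemma}\label{lem:blossom}
Let $R$ be a blossom of $P$ with more than one vertex, and suppose that $\cQ$ contains all blossoms of $P$ that are properly included in $R$. Then $\chi_{R-x}\in\cK_\tau$ for every solution $\tau$ of $\cE$ and every $x\in R\cap X$.
\end{lemma}

\begin{proof}
Write $R$ as a concatenation $Q_1y_1Q_2\cdots y_{m-1}Q_m$ of blossoms $Q_t$ of $P$ and elements $y_t\in I$, with $m\ge2$ as small as possible. Such an expression exists because the single vertices in $R\cap X$ are blossoms. All $Q_t$ belong to $\cQ$, so the concatenation is a path of $G$.

A segment of this path is a blossom in $G$ if and only if the corresponding subpath of $P$ is a blossom in $D$. Indeed, the conditions at the elements $y_t$ are the same, and the conditions at the elements of $Q_t\cap I$ already hold within $Q_t$. It follows that $[1,m]$ is a blossom, and the minimality of $m$ gives (R2).

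We next verify (R1). For $1\le t<m$, let $\delta_t$ be the cost of the part of $R$ up to and including $y_t$. We claim that
\begin{equation}\label{eq:delta}
\delta_s>\delta_{t-1}\quad\text{whenever $y_s\to Q_t$ in $G$, $t\ge2$, and $s\ne t-1$.}
\end{equation}
If $s\ge t$, then $C=Q_ty_t\cdots Q_sy_sQ_t$ is a cycle of $G$, and $\delta_s-\delta_{t-1}=c(\widehat C)>0$ by Lemma~\ref{lem:flow}. If $s<t-1$, then $C=Q_1\cdots y_sQ_t\cdots Q_m$ is a path of $G$ with $\widehat C\ne\chi_R$. The same lemma gives $\delta_s-\delta_{t-1}=c(\widehat C)-c(R)>0$. This proves~\eqref{eq:delta}.

Now let $1<i<j$ and $i\triangleright j$. Each $y_s$ with $i\le s<j$ has an arc to some $Q_t$ with $i\le t\le s$. By~\eqref{eq:delta} and induction on $s$, we get $\delta_s>\delta_{i-1}$ for all these $s$. An arc $y_{i-1}\to Q_j$ would give $\delta_{i-1}>\delta_{j-1}$, which is impossible. The other half of (R1) follows by interchanging the two matroids. Thus the path is regular.

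Let $S$ be a nonempty subset of $\{y_1,\dots,y_{m-1}\}$. Deleting $S$ splits the path into $|S|+1$ proper segments. Each of them has a subsegment that begins with an $S$-source and ends with an $S$-sink of $G$. For the first segment this follows from $1\triangleright m$, for the last it follows from $1\triangleleft m$, and any other segment has this property itself. By Lemma~\ref{lem:signs}(b), each segment contains an $S$-source and an $S$-sink of $G_\tau$. So, in $G_\tau$, the set $S$ has at least $|S|+1$ out-neighbors and at least $|S|+1$ in-neighbors among $Q_1,\dots,Q_m$.

Finally, let $x\in Q_t\cap X$. By Hall's theorem, $G_\tau$ has perfect matchings in both directions between $\{y_1,\dots,y_{m-1}\}$ and $\{Q_1,\dots,Q_m\}\setminus\{Q_t\}$. Their union consists of disjoint cycles, so $\chi_R-\chi_{Q_t}\in\cK_\tau$. Adding $\chi_{Q_t-x}$ completes the proof.
\end{proof}

\subsection{Matroid Intersection Algorithm under Common Independence Oracle}

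The cone $\cK_\tau$ consists of the vectors
\begin{equation}\label{eq:ext}
\sum_{Q\in\cQ}f^{\rm in}(Q)\,\chi_Q+\sum_{y\in I}f^{\rm in}(y)\,\chi_y+\sum_{Q\in\cQ}\ \sum_{x\in Q\cap X}\mu_{Q,x}\,\chi_{Q-x},
\end{equation}
where $f$ is a nonnegative circulation in $G_\tau$, $f^{\rm in}$ denotes its inflow, and $\mu\ge0$. Thus, for $x,x'\in X$, the problem
\begin{equation}\label{eq:LP}
\min\{\,c(z)\mid z\in[0,1]^E,\ z-\chi_x\in\cK_\tau,\ z-\chi_{x'}\in\cK_\tau\,\}
\end{equation}
is a linear program of size polynomial in $n+|\cQ|$, and its constraint matrix has entries in $\{0,\pm1\}$. The same holds for testing membership in $\cK_\tau$. Tardos' algorithm~\cite{tardos} solves linear programs with such matrices in strongly polynomial time.

\begin{algo}[\textsc{CheapestAugmentCommonIndependence}]\label{alg:main}
The input is a $w$-maximal set $I\in\cI$. Start with $\cQ=\{\{x\}\mid x\in X\}$, and perform $n$ phases of the following steps.
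\begin{enumerate}
\item For $G=G(\cQ)$, compute the two-way pairs, and compute $\cA$ and $\cE$ by Lemmas~\ref{lem:signs} and~\ref{lem:oracle}.
\item Choose a solution $\tau$ of $\cE$, and clear all marks.
\item For all $x,x'\in X$, solve~\eqref{eq:LP}. If it is feasible and the optimal solution found is an incidence vector $\chi_R$, test whether $\chi_{R-e}\in\cK_\tau$ for every $e\in R\cap X$. If so, mark $R$.
\item Decompose into cycles every circulation obtained in Step~3, whether from an optimal solution or from a successful membership test. Apply Lemma~\ref{lem:check} to each cycle. If outcome (ii) occurs, add the equation $\tau(\alpha)=\tau(\beta)$ to $\cE$ and go back to Step~2.
\item Add the marked sets to $\cQ$.
\end{enumerate}
Among the sets $I\triangle Q$ with $Q\in\cQ$, return a heaviest one that belongs to $\cI$ and has size $|I|+1$. If there is none, return \emph{``No''}.
\end{algo}

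\begin{lemma}\label{lem:main}
Algorithm~\ref{alg:main} runs in strongly polynomial time. It returns a $w$-maximal member of $\cI$ of size $|I|+1$ if $I$ is not maximum, and \emph{``No''} otherwise.
\end{lemma}

\begin{proof}
Consider a phase, and assume that all members of $\cQ$ are critical at its start. The true signs $\sigma$ satisfy every equation in $\cE$, including those added in Step~4. So Step~2 always finds a solution, by solving a linear system over the two-element field. Each equation added in Step~4 is violated by the current $\tau$, and hence increases the rank of this system. The algorithm therefore returns to Step~2 at most $|\cA|$ times in the phase.

When Step~5 is reached, every cycle $C$ checked in the last pass has outcome (i), so $\widehat C\in\cK$ by~\eqref{eq:lift}. Consequently,
\begin{equation}\label{eq:verified}
\text{every vector expressed in the form~\eqref{eq:ext} during the last pass belongs to $\cK$.}
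\end{equation}
In particular, all marked sets are critical, and the assumption holds for the next phase.

A phase adds at most $n^2$ sets, so $|\cQ|\le n^3+n$ throughout. The algorithm thus solves polynomially many linear programs of polynomial size. Their solutions are used only to determine sets and cycles, so no computed number enters a later linear program. The remaining steps take polynomially many operations and oracle calls. This proves the bound on the running time.

If $I$ is maximum, the output is \emph{``No''}. Otherwise, we show by induction that after $h$ phases, $\cQ$ contains every blossom of $P$ with at most $h+1$ elements in $X$. This holds for $h=0$. Let $R=P[x,x']$ be a blossom with $h+1\ge2$ elements in $X$, and consider the last pass of phase $h$. The current $\tau$ satisfies the equations from Step~1, so Lemma~\ref{lem:blossom} gives
\begin{equation}\label{eq:all}
\chi_{R-e}\in\cK_\tau\quad\text{for all $e\in R\cap X$.}
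\end{equation}
Hence $\chi_R$ is feasible for~\eqref{eq:LP}, and the optimal solution $z$ found for $x,x'$ has $c(z)\le c(R)$. By~\eqref{eq:verified}, $z$ satisfies~\eqref{eq:flow}. Lemma~\ref{lem:flow} now forces $z=\chi_R$. By~\eqref{eq:all}, the set $R$ is marked and added to $\cQ$.

Since $P$ is a blossom, it belongs to $\cQ$ at the end. As $I\triangle P$ is $w$-maximal, the algorithm returns it.
\end{proof}

We can now prove the results stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply the weights by the product of their denominators to make them integral, and then replace $w(e_t)$ by $2^{n+1}w(e_t)+2^t$. The encoding length stays polynomial, strict inequalities between weights of subsets are preserved, and distinct subsets get distinct weights. Starting from $I=\emptyset$, apply Algorithm~\ref{alg:main} until it returns \emph{``No''}. By Lemma~\ref{lem:main}, at most $n+1$ calls give a maximum-weight common independent set of every possible size. The best of these sets under the original weights is a maximum-weight common independent set.
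\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, a set $Z$ belongs to $\cI$ if and only if the maximum weight of a common independent set under $w=\chi_Z$ equals $|Z|$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that, for the common independent sets of two matroids, membership testing is as powerful as linear optimization. This completes the classification of the oracles of~\cite{bkyy} by tractability: the weighted problem is solvable under each of them except the maximum rank oracle alone, which cannot test feasibility~\cite[Theorem~3.1]{bkyy}.

We have not tried to optimize the running time. Our algorithm also relies on linear programming, whereas the rank sum algorithm of~\cite{bkyy} only adds and compares weights. This leaves two questions.

\begin{question}
Does weighted matroid intersection require asymptotically more common independence queries than independence queries to the two matroids separately?
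\end{question}

\begin{question}
Is there a polynomial-time algorithm under the common independence oracle that only adds, subtracts, and compares the weights?
\end{question}

\end{document}
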